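# BIAS AND VARIANCE DEPENDENT CONVERGENCE RATES OF STOCHASTIC OPTIMIZATION ALGORITHMS: A CORRECTED THEOREM AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the mean-square error estimate of Bao, Belu, Gershon, Liu, Yin, and Zhang for stochastic optimization with constant stepsize $\varepsilon$, bias of order $\varepsilon^\beta$, and noise variance of order $\delta_\varepsilon^{-2}$. The estimate is false as stated, as two finite difference examples show. When the gradient points toward the optimum at a linear rate and grows at most linearly, a short argument gives the corrected rate $O(\varepsilon^{2\beta})+O(\varepsilon\delta_\varepsilon^{-2})$. This equals the published rate exactly when $\varepsilon^{2\beta}=O(\varepsilon\delta_\varepsilon^{-2})$. For scalar algorithms projected onto a compact interval containing the optimum, the corrected rate needs no added assumption. For unprojected algorithms that are scalar or have a Lipschitz gradient, we determine exactly when it holds for all admissible initial values, bias, and noise.

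## 1. Introduction

Stochastic approximation began with the root-finding procedure of Robbins and Monro [12]. Kiefer and Wolfowitz [10] adapted it to optimization by replacing the gradient with a difference quotient of noisy observations. A narrow difference interval makes the bias small and the variance large, so a convergence rate must account for both.

Motivated by stock liquidation and option pricing, Bao et al. [2] studied this trade-off for a constant stepsize. Their main result [2, Theorem 3.2] asserts that, under conditions (A1)–(A3) recalled below and for sufficiently large $n$,

$$E|\theta_n-\theta_*|^2=O(\varepsilon)+O(\varepsilon^{1+2\beta})+O(\varepsilon\delta_\varepsilon^{-2}). \tag{1}$$

Since $\delta_\varepsilon\to0$, the right side is simply $O(\varepsilon\delta_\varepsilon^{-2})$.

*This assertion is false, so it cannot be proved at its stated strength.* The bias contributes $\varepsilon^{2\beta}$ rather than $\varepsilon^{1+2\beta}$, and the assumptions allow the mean-square error to diverge. Under a growth condition (A5), we prove instead that

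$$E|\theta_n-\theta_*|^2=O(\varepsilon^{2\beta})+O(\varepsilon\delta_\varepsilon^{-2}). \tag{2}$$

This gives (1) whenever

$$\varepsilon^{2\beta}=O(\varepsilon\delta_\varepsilon^{-2}), \tag{3}$$

which includes the usual central difference tuning $\delta_\varepsilon=\varepsilon^{1/6}$, $\beta=1/3$. We also show that neither (3) nor some growth condition can be dispensed with.

Bounds of the form (2) are known under other hypotheses. For decreasing stepsizes, see Dupač [5], L'Ecuyer and Yin [11], Broadie, Cicek, and Zeevi [3], and Hu and Fu [7]. For constant stepsizes, the closest arguments we know are the following two. Ajalloeian and Stich [1, Theorem 6] assume smoothness and the Polyak–Łojasiewicz inequality. They prove a descent lemma and bound function values, which must then be converted to distances. Dalalyan and Karagulyan [4, Theorem 4] treat Langevin sampling for smooth, strongly convex potentials. They use the same mean-square conditions on bias and noise as here, and solve a nonlinear recursion by a separate lemma.

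Our main proof keeps the quadratic Liapunov function of [2] and uses the one-step contraction found, for instance, in [6, Proposition 1]. Convexity, applied with the contraction factor as weight, then gives a linear recursion at once. The preliminary moment bound, Gronwall argument, and linearization of [2] are not needed, nor are the auxiliary lemmas and smoothness assumptions of [1, 4]. Each ingredient is standard, and the gain is one of economy rather than a new technique. We know of no earlier correction of [2] or statement of Theorem 4.3.

Section 2 sets up the algorithms. Section 3 contains the complete proof of the corrected estimate under (A5). Section 4, on which that proof does not depend, explains why the statement had to change. Section 5 closes with remarks.

## 2. Recursive Algorithms

Let $\phi:\mathbb R^d\to\mathbb R$ be a continuously differentiable objective, and let $\theta_*$ be the stationary point sought. In [2], $d=2$ for stock liquidation and $d=1$ for option pricing. Let $H$ be a closed convex set containing $\theta_*$, and let $\Pi_H$ be the Euclidean projection onto $H$. For $0<\varepsilon<1$, consider

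$$\theta_{n+1}=\Pi_H[\theta_n+\varepsilon\Delta\phi_n],\qquad \Delta\phi_n=\nabla\phi(\theta_n)+b_n+\psi_n. \tag{4}$$

The rate theorems of [2] concern $H=\mathbb R^d$.

Write $E_n$ for conditional expectation given the past $\mathcal F_n$. The iterate $\theta_n$ and the bias $b_n$ are $\mathcal F_n$-measurable, and the noise satisfies $E_n\psi_n=0$. The initial value $\theta_0\in H$ does not depend on $\varepsilon$. For vectors, a prime denotes the transpose.

The principal example is the central difference estimate with components

$$\Delta\phi_n^i=\frac{\Phi(\theta_n+\delta_\varepsilon e_i,\xi_n^+)-\Phi(\theta_n-\delta_\varepsilon e_i,\xi_n^-)}{2\delta_\varepsilon}, \tag{5}$$

where $\Phi(\theta,\xi)$ is a noisy observation of $\phi(\theta)$ and $e_i$ is the $i$th unit vector.

In (1) and (2), the order symbols refer to $\varepsilon\to0$. How large $n$ must be may depend on $\varepsilon$.

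## 3. Bias, Noise, and Convergence Rates

The conditions of [2] are as follows, with $K>0$ a constant.

**(A1)** For some $\beta>0$ and some finite random variable $\kappa$, we have $|b_n|\le\kappa\varepsilon^\beta$ w.p.1 and $E|b_n|^2\le K\varepsilon^{2\beta}$.

**(A2)** $E|\psi_n|^2\le K\delta_\varepsilon^{-2}$, where $\delta_\varepsilon\to0$ and $\varepsilon\delta_\varepsilon^{-2}\to0$.

**(A3)** The equation $\dot\theta=\nabla\phi(\theta)$ is uniquely solvable from every initial point. The only root of $\nabla\phi$ is $\theta_*$, and $\nabla\phi(\theta)=A(\theta-\theta_*)+O(|\theta-\theta_*|^2)$ for a stable matrix $A$.

Condition (A4) of [2] is the case $d=1$ of these three.

### 3.1. Rate of Convergence: Algorithms in Any Dimension

We add the following condition, whose two parts are called the restricted secant inequality and the upper error bound in [6]. It requires neither concavity nor a Lipschitz gradient.

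**(A5)** There are constants $0<2\lambda\le L$ such that, for all $\theta\in H$,

$$(\theta-\theta_*)'\nabla\phi(\theta)\le-2\lambda|\theta-\theta_*|^2,\qquad |\nabla\phi(\theta)|\le L|\theta-\theta_*|.$$

**THEOREM 3.1.** *Suppose that* (A1), (A2), *and* (A5) *hold, that $E|\theta_0|^2<\infty$, and that $\varepsilon\le2\lambda/L^2$. Then, for every $n\ge0$,*

$$E|\theta_n-\theta_*|^2\le(1-\lambda\varepsilon)^nE|\theta_0-\theta_*|^2+R,\qquad R=\frac{K\varepsilon^{2\beta}}{\lambda^2}+\frac{K\varepsilon}{\lambda\delta_\varepsilon^2}. \tag{6}$$

*In particular,* (2) *holds for sufficiently large $n$. If* (3) *is satisfied, so does* (1).

*Proof.* Take $\theta_*=0$ and put $a=\lambda\varepsilon\le1/2$. By (A5), the exact step $u_n=\theta_n+\varepsilon\nabla\phi(\theta_n)$ satisfies

$$|u_n|^2\le(1-4\lambda\varepsilon+L^2\varepsilon^2)|\theta_n|^2\le(1-a)^2|\theta_n|^2.$$

Suppose inductively that $E|\theta_n|^2<\infty$. Projection does not increase the norm, since $0\in H$. The noise is orthogonal to $u_n+\varepsilon b_n$, since $E_n\psi_n=0$. Convexity gives $|u+v|^2\le|u|^2/(1-a)+|v|^2/a$. Therefore

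$$\begin{aligned}
E|\theta_{n+1}|^2&\le E|u_n+\varepsilon b_n|^2+\varepsilon^2E|\psi_n|^2\\
&\le(1-a)E|\theta_n|^2+\frac{\varepsilon^2}{a}E|b_n|^2+\varepsilon^2E|\psi_n|^2\\
&\le(1-a)E|\theta_n|^2+aR.
\end{aligned}$$

Induction gives (6). □

Both terms of $R$ have the right order. Take $H=\mathbb R$, $\phi(\theta)=-\theta^2/2$, $\theta_0=0$, $b_n=\varepsilon^\beta$, and independent centered $\psi_n$ of variance $\delta_\varepsilon^{-2}$. Summing the geometric series for the mean and the variance gives

$$\lim_{n\to\infty}E\theta_n^2=\varepsilon^{2\beta}+\frac{\varepsilon\delta_\varepsilon^{-2}}{2-\varepsilon}. \tag{7}$$

### 3.2. Rate of Convergence: Projected Scalar Algorithms

The option pricing procedure proposed in [2, (11)] projects onto a compact interval. For it, (A5) is automatic.

**COROLLARY 3.2.** *Let $d=1$, and let $H$ be a compact interval containing $\theta_*$. Then* (A1)–(A3) *imply* (2). *Together with* (3), *they imply* (1).

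*Proof.* Set $q(\theta)=\nabla\phi(\theta)/(\theta-\theta_*)$ and $q(\theta_*)=A<0$. By (A3), $q$ is continuous and has no zero, so it is negative on $\mathbb R$. On $H$ it lies between two negative constants, which is (A5). □

## 4. Counterexamples and Necessary Conditions

Throughout this section, $H=\mathbb R^d$.

### 4.1. Finite Differences: Failure of the Published Estimate

Both examples use the estimator (5) and work for every $d$. They therefore refute both Theorem 3.2 of [2] and its scalar version, Theorem 3.3.

Let $\phi(\theta)=\sum_if(\theta^i)$ and $\Phi(\theta,\xi)=\phi(\theta)+\xi$. Write $\delta=\delta_\varepsilon=\varepsilon^\gamma$ with $0<\gamma<1/2$. The first coordinate $y_n$ of $\theta_n$ obeys

$$y_{n+1}=y_n+\varepsilon D(y_n)+\varepsilon\frac{\xi_n^+-\xi_n^-}{2\delta},\qquad D(y)=\frac{f(y+\delta)-f(y-\delta)}{2\delta}.$$

In both examples $f''$ is 2-Lipschitz, so Taylor's formula gives $|D-f'|\le\delta^2/3$. The $\xi_n^\pm$ are independent and centered, with variance at most one. Thus (A1) holds with $\beta=2\gamma$, and (A2) holds.

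**EXAMPLE 4.1 (the bias term).** Let $f(y)=-y^2+y-\sin y$, $\theta_0=0$, and $\gamma=1/8$, with standard normal $\xi_n^\pm$. Since $f'(0)=0$ and $-3\le f''\le-1$, both (A3) and (A5) hold with $\theta_*=0$. Here

$$D(y)=-2y+1-\frac{\sin\delta}{\delta}\cos y,$$

so $D(0)\ge\delta^2/6-\delta^4/120\ge\delta^2/7$ and $|D'|\le3$. Hence

$$Ey_{n+1}-Ey_n\ge\varepsilon\left(\delta^2/7-3E|y_n|\right).$$

If $\limsup_nE|y_n|<\delta^2/21$, this forces $Ey_n\to\infty$, a contradiction. Consequently,

$$\limsup_nE|\theta_n|^2\ge\delta^4/441=\varepsilon^{1/2}/441,$$

whereas (1) asserts $O(\varepsilon^{3/4})$.

**EXAMPLE 4.2 (divergence).** Let $f(y)=-y^2/2-|y|^3/3$, $\xi_n^\pm=0$, and $\gamma=1/6$, with standard normal $\theta_0$. Then $f'(y)=-y-y|y|$, so (A3) holds with $\theta_*=0$. Condition (3) holds as well. If $|y_n|\ge4/\varepsilon$, then

$$|y_{n+1}|\ge(\varepsilon|y_n|-1)|y_n|-1/3\ge2|y_n|.$$

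Thus $E|\theta_n|^2\ge4^nP(|y_0|\ge4/\varepsilon)\to\infty$ for every $\varepsilon$.

### 4.2. General Bias and Noise: Range of Validity

Call the data $(\theta_0,b_n,\psi_n)$ *admissible* if $E|\theta_0|^2<\infty$ and (A1)–(A2) hold. They need not come from (5). The relevant condition on $\phi$ is that, for some $\mu,L>0$ and all $\theta$,

$$\mu|\theta-\theta_*|\le|\nabla\phi(\theta)|\le L|\theta-\theta_*|. \tag{8}$$

For $d=1$, this is a classical hypothesis in the study of the Kiefer–Wolfowitz method [3, 5].

**THEOREM 4.3.** *Let $H=\mathbb R^d$, and let $\phi$ satisfy* (A3).

(i) *Fix $\beta$ and $\delta_\varepsilon$ as in* (A1)–(A2). *If* (1) *holds for all admissible data, then* (3) *holds.*

(ii) *If* (1), *or equivalently* (2), *holds for all admissible data with $\beta=1/3$ and $\delta_\varepsilon=\varepsilon^{1/6}$, then* (8) *holds.*

(iii) *Conversely, suppose that* (8) *holds, and that either $d=1$ or $\nabla\phi$ is Lipschitz. Then* (2) *holds for every $\beta$, $\delta_\varepsilon$, and all admissible data. Under* (3), *so does* (1).

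*Proof.* Take $\theta_*=0$ and write $g=\nabla\phi$. By (A3), $|g(x)|/|x|$ is bounded on $0<|x|\le1$.

(i) Choose $\theta_0=0$, $\psi_n=0$, and $b_n=\varepsilon^\beta e_1-\theta_n-g(\theta_n)$. Then $\theta_n=(1-(1-\varepsilon)^n)\varepsilon^\beta e_1$. Hence (A1) holds and $|\theta_n|^2\to\varepsilon^{2\beta}$, so (1) implies (3).

(ii) The hypothesis says that $\limsup_nE|\theta_n|^2=O(\varepsilon^{2/3})$ for all admissible data.

Suppose that the lower bound in (8) fails. Choose distinct $x_k$, $k\ge1$, with $0<|g(x_k)|\le|x_k|/k$. Let $\theta_0=x_k$ with probability $p_k=2^{-k}/(1+|x_k|^2)$, and let $\theta_0=0$ otherwise. Then $E|\theta_0|^2\le1$. Define $\varepsilon_k$ by $\varepsilon_k^{2/3}=p_k|g(x_k)|^2\le2^{-k}$, and keep a subsequence along which $\varepsilon_k$ strictly decreases.

For $\varepsilon=\varepsilon_k$ in this subsequence, set $b_n=-g(x_k)1_{\{\theta_0=x_k\}}$. For all other $\varepsilon$, set $b_n=0$. With $\psi_n=0$, these data are admissible, with $K=1$ and $\kappa=\sum_kp_k^{-1/2}1_{\{\theta_0=x_k\}}$. When $\varepsilon=\varepsilon_k$, an iterate started at $x_k$ never moves. Thus

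$$E|\theta_n|^2\ge p_k|x_k|^2\ge k^2\varepsilon_k^{2/3}\quad\text{for all }n,$$

a contradiction.

Suppose next that the upper bound fails. Choose $x_k$, $k\ge1$, with $|x_k|\ge1$ and $|g(x_k)|\ge2^k|x_k|$. Set $\theta_0=0$, $b_n=0$, and $\psi_0=0$. Let the $\psi_k$ be independent, taking each of the values $\pm x_k/\varepsilon$ with probability $r_k=\varepsilon^22^{-k-2}|x_k|^{-2}$, and the value $0$ otherwise. Then $E|\psi_k|^2\le1$, so the data are admissible.

Since $2\sum_jr_j\le1/2$, we have $P(\theta_{k+1}=x_k)\ge r_k/2$. For large $k$, the conditional Jensen inequality gives

$$E|\theta_{k+2}|^2\ge\frac{r_k}{2}|x_k+\varepsilon g(x_k)|^2\ge\varepsilon^22^{-k-3}(\varepsilon2^k-1)^2.$$

This tends to infinity for every $\varepsilon$, again a contradiction.

(iii) If $d=1$, the function $q$ in the proof of Corollary 3.2 is negative. Then (8) gives (A5), and Theorem 3.1 applies.

For $d\ge2$, condition (8) need not imply (A5); see [9, Section 2.2]. Here we adapt the gradient flow argument for quadratic growth (see [8]) and then follow the descent estimate of [1]. Enlarge $L$ to be a Lipschitz constant of $g$, and put $V=\phi(0)-\phi$ and $c=\mu^2/L$. By (8), $|V(x)|\le L|x|^2/2$, and hence $|g|^2\ge2cV$.

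Let $B$ be the set of initial points from which the solution of $\dot x=g(x)$ tends to $0$. Because $A$ is stable, $B$ contains a neighborhood of $0$, and so $B$ is open. Along any solution,

$$\frac{d}{dt}\Big(V(x)-\frac\mu2|x|^2\Big)=-|g(x)|^2-\mu x'g(x)\le0.$$

Letting $t\to\infty$ shows that $V(x)\ge\mu|x|^2/2$ on $B$. Since $B$ is invariant and $\dot V=-|g|^2\le-2cV$, solutions starting in $B$ satisfy

$$\frac\mu2|x(t)|^2\le e^{-2ct}V(x(0)),\qquad t\ge0.$$

By continuous dependence, this also holds for $x(0)$ in the closure of $B$. Thus $B$ is closed, so $B=\mathbb R^d$ and $V(x)\ge\mu|x|^2/2$ everywhere.

Finally, use $V(x+z)\le V(x)-g(x)'z+L|z|^2/2$, and write $g_n=g(\theta_n)$. All iterates are square integrable by (8). For $\varepsilon\le1/L$,

$$\begin{aligned}
EV(\theta_{n+1})&\le EV(\theta_n)-\varepsilon Eg_n'(g_n+b_n)+\frac\varepsilon2E|g_n+b_n|^2+\frac{L\varepsilon^2}2E|\psi_n|^2\\
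&=EV(\theta_n)-\frac\varepsilon2E|g_n|^2+\frac\varepsilon2E|b_n|^2+\frac{L\varepsilon^2}2E|\psi_n|^2\\
&\le(1-c\varepsilon)EV(\theta_n)+\frac{K\varepsilon}2\big(\varepsilon^{2\beta}+L\varepsilon\delta_\varepsilon^{-2}\big).
\end{aligned}$$

Therefore $\limsup_nE|\theta_n|^2\le K(\varepsilon^{2\beta}+L\varepsilon\delta_\varepsilon^{-2})/(c\mu)$, which is (2). □

## 5. Further Remarks

### 5.1. The Original Argument

In display (27) of [2], the cross term $\varepsilon E\theta_n'b_n$ disappears between consecutive lines. In the linear example leading to (7), this term tends to $\varepsilon^{1+2\beta}$. Summing the recursion divides it by $\varepsilon$, which produces the missing $\varepsilon^{2\beta}$. The argument in [2] also uses linear growth of $\nabla\phi$ and almost sure convergence of $\theta_n$. Example 4.2 shows that neither follows from (A1)–(A3).

### 5.2. Concluding Remarks

For unprojected algorithms that are scalar or have a Lipschitz gradient, Theorem 4.3 identifies the objectives satisfying (A3) for which the corrected rate always holds. A bounded scalar objective, such as the expected payoff of a put, cannot satisfy (8). The projection in Corollary 3.2 is therefore important for that application. We have not settled the case $d\ge2$ in which (8) holds but the gradient neither is Lipschitz nor satisfies (A5).
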